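# Max-plus policy iteration stops within $O((2-\varepsilon)^n)$ iterations on $n\times n$ matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the max-plus version of Howard's algorithm makes $O(c^n)$ iterations on every $n\times n$ matrix with a finite entry in each row, where $c<2$ is an absolute constant. The proof does not give a numerical value of $c$. For good polynomial matrices, which allow real delays, we obtain the weaker bound $2^nE^{O(1)}$, where $E$ is the number of edges.

## I. Introduction

Let $A$ be an $n\times n$ matrix over the semiring $(\mathbb R\cup\{-\infty\},\max,+)$. Its graph has an edge $(i,j)$ of weight $w(i,j)=A_{ij}$ for each finite entry. If this graph is strongly connected, the only $\lambda$ for which
$$\max_j\,(A_{ij}+x_j)=\lambda+x_i,\qquad 1\le i\le n,$$
has a real solution $x$ is the largest mean weight of a circuit.

Cochet-Terrasson, Cohen, Gaubert, Mc Gettrick and Quadrat [3] adapted Howard's policy iteration to this problem, and to its extensions to reducible and polynomial matrices. Their main theorem [3, Th. IV.5] says that an iteration takes $O(E)$ time and $O(n)$ space, and that the number $N_H$ of iterations is bounded by the number of policies. With $k$ edges per node this number is $k^n$, and for a full matrix it is $n^n$.

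For general Markov decision processes, Mansour and Singh [8] proved an $O(k^n/n)$ bound, refined in [7]. For deterministic discounted processes, Goenka et al. [4] counted circuits to obtain $\mathrm{poly}(n,k)\,\alpha(k)^n$, with $\alpha(k)=(k-1+\sqrt{(k-1)^2+4})/2$. They also obtained a base asymptotic to $k/e$ when edges are chosen greedily. All these bases grow with $k$.

In the other direction, the quadratic examples of Hansen and Zwick [6] were recently superseded by an $\exp(\Omega(n))$ lower bound of Zhong and Ye [13], for their formulation of Howard's rule on deterministic average-reward problems. This leaves the question of the exponential rate, on which we prove the following.

**THEOREM I.1.** *There is an absolute constant $c<2$ such that the max-plus policy iteration algorithm [3, Alg. IV.4], applied to any $n\times n$ matrix with a finite entry in each row, stops after $N_H=O(c^n)$ iterations. This holds for every initial policy and for all the choices that the algorithm leaves free.*

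The algorithm is not modified, so its cost per iteration and its memory are those of [3]. The theorem concerns ordinary matrices, that is, unit delays.

In section II, we recall the algorithm and prove the bound $2^nE^{O(1)}$ for arbitrary delays, by counting node sets of circuits.

In section III, we show that this count can be nearly attained only if many circuits follow one linear order of the nodes.

In section IV, we use this structure to exclude runs of length $2^{n-o(n)}$.

## II. The algorithm and a first bound

A good polynomial matrix [3] is a multigraph on a set $V$ of $n$ nodes, with weights $w(e)$ and delays $\tau(e)\ge0$, in which every node has an outgoing edge and every circuit has positive delay. The *mean* of a circuit $C$ is $w(C)/\tau(C)$. An ordinary matrix has $\tau\equiv1$ and no parallel edges. Paths and circuits are elementary, whereas walks need not be. A *class* is a strongly connected component, and a matrix with one class is *irreducible*.

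A policy selects one edge out of each node. Its value $(\eta,x)$ is defined as follows: $\eta_i$ is the mean of the circuit reached from $i$, and $x_i=w(e)-\eta_i\tau(e)+x_j$ for the selected edge $e:i\to j$. On each circuit, one node keeps its previous value of $x$ (initially, an arbitrary value).

**ALGORITHM II.1** ([3]). Repeat the following, recomputing the value each time, until no node moves.

- *Type a.* If some nodes have an edge to a node of larger $\eta$, each of them moves to an edge $i\to j$ maximizing $\eta_j$.
- *Type b.* Otherwise, consider the reduced weights $w(e)-\eta_i\tau(e)+x_j-x_i$ of the edges $e:i\to j$ with $\eta_j=\eta_i$. Each node at which their maximum is positive moves to an edge attaining it.

A step of type a creates no circuit. After it, $\eta_i$ is at least the old value at every out-neighbour of $i$, and at most the largest old value accessible from $i$. Hence fewer than $n$ such steps occur consecutively. When a step of type b is made, $\eta$ is constant on each class, and any new circuit has mean larger than the old $\eta$ of its nodes. In particular, $\eta$ never decreases.

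The next lemma is a standard argument; compare [12, Lemma 8].

**LEMMA II.2.** *Let $K$ be a class. Suppose that the nodes outside $K$ accessible from $K$ have made their last move. Among $n$ successive steps of type b which all change the policy on $K$, one creates a circuit in $K$.*

*Proof.* Otherwise $\eta$ stays fixed on $K$, and intervening steps of type a do not affect $K$. Let $x^0,\dots,x^n$ be the successive vectors. They agree on surviving circuits and on the accessible nodes outside $K$. For $i\in K$, the difference $x^{k+1}_i-x^k_i$ is a sum of nonnegative reduced weights along the new policy. So it is nonnegative, it is positive if $i$ moves, and
$$x_i^{k+1}\ge w(e)-\eta_i\tau(e)+x_j^k\qquad(e:i\to j,\ \eta_j=\eta_i).$$
Under the last policy, $i$ reaches a circuit or leaves $K$ after some $k\le n-1$ edges. Thus $x_i^n\le x_i^k\le x_i^{n-1}$, and no node of $K$ moved in the last step, a contradiction. □

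This reduces the problem to irreducible matrices. Treat the classes in reverse topological order. Once the classes below $K$ have stopped, a step of type b that leaves $K$ unchanged means that $K$ has stopped too. Within $n$ steps of type b, therefore, $K$ stops or acquires a new circuit. In the latter case, from the next step of type b on, $\eta$ is larger on $K$ than at all accessible nodes outside $K$. The run on $K$ is then a run on the $K\times K$ submatrix, with idle steps inserted. Up to a polynomial factor, it suffices to bound the number $T$ of steps of type b for an irreducible matrix.

Number these steps $t=0,\dots,T-1$. Before step $t$, the value is a constant $\lambda_t$ together with a vector $x_t$. Let $\lambda_T$ be the final constant. Put
$$r_t(e)=w(e)-\lambda_t\tau(e)+x_t(j)-x_t(i)\quad(e:i\to j),\qquad a_t(i)=\max_{e\text{ leaving }i}r_t(e)\ge0 .$$
The policy $\pi_t$ produced by step $t$ attains every maximum $a_t(i)$. Let $C_t$ be a circuit of $\pi_t$ of largest mean, and $S_t$ its node set. Its mean is $\lambda_{t+1}$, and
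$$\sum_{i\in S_t}a_t(i)=(\lambda_{t+1}-\lambda_t)\,\tau(C_t),\qquad \lambda_{t+n}>\lambda_t\quad(t+n\le T).\tag{1}$$

The following is a form of Goemans' lemma, see [10].

**LEMMA II.3.** *Let $y\in\mathbb R^m$ and $B\ge1$. The numbers $|\langle k,y\rangle|$, with $k\in\mathbb Z^m$ and $\|k\|_\infty\le B$, meet only $O(m\log(2mB))$ dyadic intervals $[2^j,2^{j+1})$.*

*Proof.* Choose one number from every second interval met. If $q$ numbers are chosen, their $2^q$ subset sums are distinct, so $2^q\le(2qB+1)^m$. □

**PROPOSITION II.4.** *For every good polynomial matrix, $N_H\le 2^nE^{O(1)}$.*

*Proof.* By (1), it is enough to count the $t$ with $\lambda_{t+1}>\lambda_t$ and a given set $S_t=S$. Put $g_t=\tau(C_t)$ and $f_t=w(C_t)-\lambda_tg_t>0$. For two such times $t<t'$,
$$f_t=\sum_{i\in S}a_t(i)\ \ge\ w(C_{t'})-\lambda_tg_{t'}\ \ge\ f_{t'}+\frac{f_t}{g_t}\,g_{t'} .$$
Thus $f_{t'}/f_t+g_{t'}/g_t\le1$, as in Radzik's analysis of Newton's method [10]. Both quantities decrease, and one is at least halved. Since $\lambda_t$ is a circuit mean, $f_t$ is a $\{0,\pm1\}$-combination of the $E^2$ products $w(e)\tau(e')$, divided by a sum of delays. By Lemma II.3, $f_t$ and $g_t$ meet only $E^{O(1)}$ dyadic intervals. □

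## III. Matrices with many isolated circuits

From now on, matrices are ordinary. A circuit is *isolated* if it is the only circuit of largest mean in the subgraph induced by its nodes. It is then determined by its node set.

*Example.* On the nodes $0,\dots,n-1$, take edges $i\to j$ of weight $1+2^{-j}$ for $i<j$, and edges $i\to0$ of weight $0$ for all $i$. All circuit means are less than $1$, so inserting a node in a circuit increases its mean. Hence all $2^{n-1}$ circuits are isolated.

We shall see that the linear order in this example is unavoidable.

We consider sequences of matrices with $n\to\infty$. A family is *large* if it has at least $2^{n-o(n)}$ members. A walk is *short* if its number of edges $|P|$ is at most $\sqrt n$; zero edges are allowed. The equations $w(P)-\lambda|P|=w(Q)-\lambda|Q|$, for short walks with $|P|\ne|Q|$, have $2^{o(n)}$ roots in all. The open intervals into which they cut $\mathbb R$ are called *gaps*. Comparisons of short walks for the weights $\bar w=w-\lambda$ have the same outcome for all $\lambda$ in a gap. A family of isolated circuits is *coherent* if their means lie in one gap, and $\bar w$ then refers to any $\lambda$ in that gap.

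**THEOREM III.1 (COMMON ORDER).** *Every large coherent family has a large subfamily whose members are all increasing for one linear order of $V$.*

Here *increasing* means that the circuit visits its nodes from least to greatest, and then closes.

### A. Preliminaries

A *segment* is a path contained in a circuit. A *linkage* is a set of node-disjoint paths. Its *type* consists of its set of initial nodes, its set of final nodes and its total number of nodes.

Let $C$ be isolated, with mean $\lambda$ and node set $S$. Choose $x$ so that $w(u,v)-\lambda+x(v)-x(u)$ vanishes on the edges of $C$. It is negative on every other edge inside $S$, since such an edge closes a different circuit with a segment of $C$. Summing these quantities gives three facts.

- **(P1)** Among the subsets of edges of isolated circuits, each is determined by its set of tails and its set of heads. Otherwise each of two subsets would be strictly heavier than the other.
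- **(P2)** A set of disjoint segments of $C$ is the unique heaviest linkage of its type inside $S$.
- **(P3)** In a coherent family, a short segment of $C$ is strictly $\bar w$-heavier than every other short path inside $S$ with the same ends. Hence two short segments of two members coincide if they have the same initial and final nodes and the nodes of each belong to both members.

**LEMMA III.2.** *Given a large coherent family and a fixed $\ell$, some set of $o(n)$ nodes meets all circuits of positive $\bar w$-weight with at most $\ell$ edges.*

*Proof.* Take a maximal disjoint collection of such circuits, say $m$ of them. No member of the family contains all the nodes of one of them. So the family has at most $2^n(1-2^{-\ell})^m$ members, and $m=o(n)$. Take the nodes of the collection. □

Logarithms are to base 2. We write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function. A random variable is *cheap* if its entropy is $o(n)$. A random subset $X$ of $V$ has $H(X)\le n\,h(\mathbb E|X|/n)$, so it is cheap if $\mathbb E|X|=o(n)$.

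In the rest of this section, $C$ is uniform on a large coherent family, and $S$ is its node set. Then $H(S)=n-o(n)$ and $\mathbb E|S|=n/2+o(n)$. For any random variable $Y$, some value of $Y$ is compatible with at least $2^{H(S)-H(Y)}$ members. In particular, a cheap variable can be fixed by passing to a large subfamily.

Twice below we condition on a few randomly chosen coordinates, a device used in [9, 11]. The second half of the next proof is related to the protocols for set disjointness with independent or weakly correlated inputs [1, 2].

**LEMMA III.3 (SEPARATION).** *Cut $C$ into at most $\kappa=o(n)$ segments, and colour each red or blue, by any possibly random rule. There is a cheap random set which contains all red nodes and no blue node.*

*Proof.* Let $R$ and $B$ be the sets of red and blue nodes. We first show that
$$H(R)\le2\,\mathbb E|R|+o(n).\tag{2}$$

Fix $\xi>0$ and a type with $k$ nodes. For $U\subseteq V$, let $F(U)$ be the heaviest linkage of this type inside $U$, if there is one, with ties broken in a fixed order. For uniform $U$, let $q(P)$ be the probability that $F(U)=P$, given that $U$ contains the nodes of $P$. Call $P$ *listed* if $q(P)\ge2^{-k-\xi n}$. Since $\sum_P2^{-k}q(P)\le1$, at most $2^{2k+\xi n}$ linkages are listed.

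We use the following inequality [5, Th. 2.38]. If a family of sets is closed under taking subsets and has uniform measure $q$, then it has probability at least $q^\alpha$ when each element is omitted independently with probability $2^{-\alpha}$, for $0<\alpha<1$.

The event defining $q(P)$ is such a family, on the nodes outside $P$. With $\alpha=1-\zeta$ and $p=1-2^{-\alpha}$, we get $\sum_Pp^kq(P)^\alpha\le1$. So, for uniform $U$, the probability that $F(U)$ exists and is unlisted is at most
$$(2p)^{-k}\,2^{-\zeta(k+\xi n)}=\bigl(1-(2^\zeta-1)^2\bigr)^{-k}\,2^{-\zeta\xi n}\le2^{-\zeta\xi n/2},$$
if $\zeta=\zeta(\xi)>0$ is small enough.

There are $2^{o(n)}$ types with at most $\kappa$ paths, and $S$ is uniform on $2^{n-o(n)}$ sets. By (P2), the red linkage is therefore listed with probability $1-o(1)$. Hence $H(R)\le2\mathbb E|R|+\xi n+o(n)$ for every $\xi>0$, which is (2).

The same bound holds for $B$. As $H(R,B)\ge H(S)$, we obtain $I(R;B)=o(n)$. Write $R_v,B_v$ for the indicator variables. For any ordering of $V$, the chain rule, applied to both arguments, gives
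$$\sum_v I(R_v;B_v\mid R_{<v},B_{<v})\le I(R;B).$$
Choose $\gamma\to0$ with $\gamma n\to\infty$ and $I(R;B)=o(\gamma n)$. Average the first $\lceil\gamma n\rceil$ terms over all orderings. This yields a fixed set $\Gamma$ of at most $\gamma n$ nodes such that the cheap variable $Y=(R\cap\Gamma,B\cap\Gamma)$ satisfies $\sum_vI(R_v;B_v\mid Y)=o(n)$.

Put $p_v=\mathbb P(v\in R\mid Y)$ and $p'_v=\mathbb P(v\in B\mid Y)$. Since $R\cap B=\emptyset$, Pinsker's inequality gives $\sum_v\mathbb E\,p_vp'_v=o(n)$. Hence $\sum_v\mathbb E\min(p_v,p'_v)=o(n)$. The cheap set $\{v:p_v\ge p'_v\}$ thus misplaces $o(n)$ coloured nodes on average. The set of misplaced nodes is cheap too, so we may correct them. □

Applying the lemma to each binary digit, we see that a colouring of the segments with a fixed number of colours extends to a cheap colouring of $V$.

### B. A nearest neighbour rule

**LEMMA III.4.** *After passing to a large subfamily, there are a node $z_0$ and linear orders $\prec_u$ of $V$, one for each $u\in V$, with the following property. Every member contains $z_0$ and, starting there, always moves from its current node $u$ to the $\prec_u$-first of its unvisited nodes, until none remains.*

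*Proof.* Fix a small $\epsilon>0$. Let $u^+$ be the successor of $u$ on $C$, or a dummy symbol if $u\notin S$. Averaging the chain rule over orderings gives a set $\Gamma$ of at most $\epsilon n$ nodes such that $Y=(v^+)_{v\in\Gamma}$ satisfies $\sum_uH(u^+\mid Y)\le n/\epsilon$. By (P1), $H(Y)\le2h(\epsilon)n$.

Put $D=\lceil2^{1/\epsilon^2}\rceil$. Let $N(u)$ be the set of nodes $z$ with $\mathbb P(u^+=z\mid Y)\ge1/D$. It consists of at most $D$ out-neighbours of $u$. By Markov's inequality, the expected number of $u\in S$ with $u^+\notin N(u)$ is at most $n/(\epsilon\log D)\le\epsilon n$.

By Lemma III.2, we can let $L\to\infty$ so slowly that $DL\le\sqrt n$, and that some set $X$ with $L|X|=o(n)$ meets all $\bar w$-positive circuits with at most $DL$ edges. Cut $C$ into $O(n/L)$ segments of at most $L$ nodes, and let $z_0$ be the first node of one of them. Colour the segments independently and uniformly with $\lceil D/\epsilon\rceil$ colours, and extend this to a cheap colouring $\chi$ of $V$. Put $N'(u)=\{z\in N(u):\chi(z)=\chi(u)\}$. The expected number of $u\in S$ for which $N'(u)$ contains a node of another segment is at most $\epsilon n$.

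For distinct $y,z\in N'(u)$, require $y\prec_uz$ whenever some path $Q$ from $y$ to $z$, with at most $L$ nodes and avoiding $X$, satisfies
$$\bar w(u,y)+\bar w(Q)>\bar w(u,z).$$
These requirements are acyclic: summing around a cycle would give a positive closed walk with at most $DL$ edges avoiding $X$. Extend them, in a fixed way, to a linear order in which $N'(u)$ comes first.

Call $u\in S$ exceptional if $u^+\notin N(u)$, or $u$ ends its segment, or its segment meets $X$, or $N'(u)$ meets another segment. If $u$ is not exceptional, then $u^+\in N'(u)$. Every other unvisited node $z$ of $S\cap N'(u)$ lies further along the same segment, so $u^+\prec_uz$ by (P3). The rule therefore holds at $u$. If $u$ is exceptional, move $u^+$ to the front of $\prec_u$.

On average there are at most $2\epsilon n+o(n)$ exceptional nodes. By (P1), the set of their edges on $C$ has entropy at most $2h(3\epsilon)n$. So $z_0$ and the orders have joint entropy at most $4h(3\epsilon)n+o(n)$. Fix their best value, and let $\epsilon$ tend to zero slowly enough. □

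### C. Proof of Theorem III.1

Pass to the subfamily of Lemma III.4, and explore a set containing $z_0$ as follows. Initially $z_0$ is current and counts as queried. If $u$ is current, query whether the $\prec_u$-first unqueried node belongs to the set. If it does, it becomes current. This defines a complete binary decision tree of depth $n-1$.

For the set $S$, let $z_1,\dots,z_{n-1}$ be the queries, and let $\sigma_i$ be the string of the first $i$ answers. The nodes answered yes appear in their order on $C$.

Let $i$ be a uniform index, independent of everything else. If $m$ is fixed and $Y$ is cheap, the chain rule shows that the next $m$ answers have entropy $m-o(1)$ given $(i,\sigma_i,Y)$. By Pinsker's inequality:

**(U)** With probability $1-o(1)$, the conditional law of the next $m$ answers given $(i,\sigma_i,Y)$ is within $o(1)$ of uniform. In particular, all $2^m$ continuations are possible.

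Let $Q_m(\sigma)$ be the set of nodes that occur among the next $m$ queries in some continuation of $\sigma$.

*Step 1. For fixed $m$ and any $M\to\infty$, we have $Q_m(\sigma_i)\subseteq\{z_{i+1},\dots,z_{i+M}\}$ with probability $1-o(1)$.*

Divide the indices into consecutive blocks of length $M$, and colour the blocks red or blue by fair coins independent of $C$. This cuts $C$ into $o(n)$ coloured segments, with $z_0$ joining the first. Let $R'$ be the set given by Lemma III.3. Apply (U) with one answer, taking for $Y$ the set $R'$ and the coins. Whenever the answer yes is possible, $z_{i+1}\in R'$ if and only if its block is red. So the set $R^*$ of all nodes queried in red blocks differs from $R'$ in $o(n)$ nodes on average, and is cheap.

Apply (U) again, taking for $Y$ the set $R^*$ and the coins. With probability $1-o(1)$, all continuations of length $m$ are possible and $i+1,\dots,i+m$ lie in one block. In that case, each $z\in Q_m(\sigma_i)$ belongs to $R^*$ exactly when this block is red.

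If some such $z$ is actually queried after index $i+M$, it is queried in another block. Given $(C,i)$, that block has the opposite colour with probability $1/2$. So late queries have probability $o(1)$, which proves Step 1.

Equivalently, for fixed $m$ and $\epsilon>0$, a large enough constant $M$ makes the failure probability at most $\epsilon+o(1)$.

Call $\sigma$ a *fork* if the second query after $\sigma$ depends on the answer to the first.

*Step 2. The string $\sigma_i$ is a fork with probability $o(1)$.*

Fix $\epsilon>0$. Choose constants $m_1$, $m_2\ge4m_1$ and $m_3\ge m_2$ that serve as $M$ in Step 1 for $m=2$, $4m_1$ and $m_2$, respectively. Take $m_1$ so large that $3m_1$ fair answers include more than $m_1$ yeses with probability at least $1-\epsilon$.

Let $v$ be the first query after $\sigma=\sigma_i$. Draw a uniform subset $U$ of the other unqueried nodes. Follow two branches, answering no for $v$ in branch 0, yes in branch 1, and according to $U$ afterwards. A branch chosen by a fair coin has uniform answers. So, by (U) and Step 1, the following all hold with probability at least $1-7\epsilon-o(1)$. Queries are now numbered from $\sigma$.

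1. Each branch queries $Q_2(\sigma)$, $Q_{4m_1}(\sigma)$ and $Q_{m_2}(\sigma)$ within $m_1$, $m_2$ and $m_3$ steps, respectively.
2. For $j=0,1$, the string $\sigma$ followed by the first $m_3$ answers of branch $j$ comes from a member $C^j$ of the family.
3. Branch 0 has more than $m_1$ yeses at steps $m_1+1,\dots,4m_1$.

Suppose moreover that $\sigma$ is a fork, with second queries $y_0\ne y_1$ in the two branches, and that $y_0,y_1\in U$. By 1 and 3, some $q\in U$ is queried in both branches after step $m_1$ and by step $m_2$. Then $C^0$ visits $y_0,y_1,q$ in this order, whereas $C^1$ visits $y_1,y_0,q$.

The segments of $C^0$ and $C^1$ from $y_0$ to $q$ consist of nodes of $U\cap Q_{m_2}(\sigma)$. By 1 and 2, these nodes belong to both circuits, so the segments coincide by (P3). But only one of them contains $y_1$, a contradiction. Hence $\frac14\mathbb P(\sigma_i\text{ is a fork})\le7\epsilon+o(1)$, proving Step 2.

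*Step 3. The sequence of queries is cheap.*

If $\sigma_i$ is not a fork, $z_{i+2}$ is the $\prec_{z_{i+1}}$-first unqueried node. If it is a fork, $z_{i+2}$ is the $\prec_{z_j}$-first unqueried node, where $j\le i+1$ is the last index with $z_j\in S$. Record the set of fork indices $i$, and the set of corresponding indices $j$. Both are cheap by Step 2. They determine all the queries, since the $j$ corresponding to $i$ is the last recorded one not exceeding $i+1$.

Fix the sequence of queries on a large subfamily. Its members are increasing for the order $z_0,z_1,\dots,z_{n-1}$. □

## IV. Why a run cannot use almost all node sets

If Theorem I.1 is false, section II provides irreducible matrices with $n\to\infty$ and runs with $T\ge2^{n-o(n)}$. By (1), some gap contains both $\lambda_t$ and $\lambda_{t+n}$ for a large set of times $t\le T-n$. We consider only these times, and put $\varepsilon_t=\lambda_{t+n}-\lambda_t>0$. A set of at most $2^{n-\Omega(n)}$ times is *negligible*. Throughout, $n$ is sufficiently large, and
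$$d=64,\qquad\beta=10^{-9}.$$

### A. Regular times

A number is *simple* if it equals $\langle k,w\rangle/l$, with $k$ an integer vector, $\|k\|_\infty\le n$ and $l\in\{1,\dots,n\}$. A number $\mu$ *locates* $t$ if $|\mu-\lambda_t|\le n^3\varepsilon_t$.

**LEMMA IV.1.** *A simple number locates at most $n^{O(1)}$ times.*

*Proof.* Both $\mu$ and $\lambda_t$ are simple. By Lemma II.3, the nonzero numbers $|\lambda_t-\mu|$ meet $n^{O(1)}$ dyadic intervals. Consider the located times with a given sign of $\lambda_t-\mu$ and with $|\lambda_t-\mu|\in[\Delta,2\Delta)$. Each has $\lambda_{t+n}-\lambda_t\ge\Delta/n^3$, so there are at most $n(n^3+1)$ of them. Finally, $\lambda_t=\mu$ for at most $n$ times. □

When examining a time $t$, we shift indices: $C_s,S_s,x_s,\dots$ stand for $C_{t+s},S_{t+s},x_{t+s},\dots$, with $0\le s\le d$. We put $\bar w=w-\lambda_t$ and $\theta=n^2\varepsilon_t$. The signs $\lesssim$, $\gtrsim$ and $\approx$ allow an *additive* error $O(n\varepsilon_t)$, which is $o(\theta)$.

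By (1), $\sum_{u\in S_s}a_s(u)\le n\varepsilon_t$. So a segment of $C_s$ from $u$ to $v$ has $\bar w$-weight $\approx x_s(u)-x_s(v)$, and $S_s$ is contained in
$$Z_s=\{u:a_s(u)\le\theta\}.$$

If $S_s\subseteq U\subseteq Z_s$, the largest circuit mean inside $U$ lies between $\lambda_t$ and $\lambda_t+\varepsilon_t+\theta$, so it locates $t$. Each set $U$ therefore plays this role for only $n^{O(1)}$ times. In particular, a large set of times gives a large family of sets $S_s$. Counting the sets $U$ also shows that, outside a negligible set of times,
$$\bigl||S_s|-n/2\bigr|\le\beta n,\qquad|Z_s\setminus S_s|\le\beta n\qquad(0\le s\le d).\tag{3}$$

Call a path *maximal* if no path with the same initial node, final node and node set is heavier. Every path of $\pi_s$ is maximal, because each of its edges maximizes $r_s$ at its tail. A *test* is a formal sum with signs, consisting of either

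- one maximal path with at most $0.3n$ nodes, possibly trivial, and at most $2d$ single edges; or
- two maximal paths with at most $0.05n$ nodes each.

Its weight and length are computed with the signs. The weight of a maximal path depends only on its ends and its node set. Since $h(0.3)$ and $2h(0.05)$ are less than $0.89$, the tests of nonzero length give at most $2^{0.9n}$ ratios of weight to length, all simple. The times they locate are negligible. For every other time,
$$\text{a test whose }\bar w\text{-weight is }O(\theta)\text{ in absolute value has length zero.}\tag{4}$$

Call $t$ *regular* if it satisfies (3) and is not located by one of these ratios. The regular times form a large set.

**LEMMA IV.2.** *At a regular time, for $0\le s\le d$, the circuit $C_s$ is isolated and $r_{s+1}$ vanishes on the edges of $\pi_s$. With $\delta_s=x_{s+1}-x_s$, we have*
$$\delta_s(u)\gtrsim a_s(u)\ \text{ for all }u,\qquad\delta_s(u)\approx0\ \text{ for }u\in S_s,\tag{5}$$
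$$x_{s+1}(u)\gtrsim\bar w(u,v)+x_s(v)\ \text{ for all edges }(u,v),\tag{6}$$
$$r_{s+1}(u,v)\lesssim0\ \text{ for all edges with }v\in S_s.\tag{7}$$

*Proof.* On a second circuit of $\pi_s$, the sum of $a_s$ would be at most $n\varepsilon_t$. That circuit would lie in $Z_s\setminus S_s$, so it would have at most $\beta n$ nodes and violate (4).

Thus $\pi_s$ has one circuit, no step of type a follows, and $x_{s+1}$ is the value of $\pi_s$. Writing $\pi_s(u)$ for the selected successor, we have
$$\delta_s(u)=a_s(u)-(\lambda_{t+s+1}-\lambda_{t+s})+\delta_s(\pi_s(u)),$$
and $\delta_s$ vanishes at a node of $C_s$. Summing along $\pi_s$ gives (5), which implies (6) and (7).

Let $(u,v)$ be an edge inside $S_s$ but not in $C_s$, and suppose $r_s(u,v)\ge-\theta$. One of the two segments between $u$ and $v$ has at most $0.3n$ nodes (the trivial segment, if $u=v$). Add it to the edge if it runs from $v$ to $u$, and subtract it otherwise. This gives a test of nonzero length, violating (4).

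So all such edges have $r_s<-\theta$. Every other circuit inside $S_s$ then has negative total $r_s$, and $C_s$ is isolated. □

The circuits $C_s$ of the regular times thus form a coherent family. We distinguish two cases, according to how much successive circuits overlap.

### B. Successive circuits that overlap

**PROPOSITION IV.3.** *There is no large set of regular times at each of which $|S_s\cap S_{s+1}|\ge\beta n$ for some $s<d$.*

*Proof.* Suppose there is. We may take the same $s$ at all these times. Write $C,C',S,S'$ for $C_s,C_{s+1},S_s,S_{s+1}$. Applying Theorem III.1 twice, we keep a large set of times at which $C$ is increasing for a fixed order $\Lambda$, and $C'$ for a fixed order $\Lambda'$. Let $\mathcal F$ be the large family of these circuits $C$. We shall construct, for almost every remaining time, exponentially many $\Lambda$-increasing circuits whose means locate it.

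A *pattern* prescribes membership or non-membership for a bounded number of nodes. We use the following observation twice.

**(R)** If each node is involved in boundedly many patterns of a collection, then all but $o(n)$ of the patterns are realized by members of $\mathcal F$.

Indeed, $\Omega(n)$ unrealized patterns would include $\Omega(n)$ patterns on disjoint sets of nodes, forcing $|\mathcal F|\le2^{n-\Omega(n)}$.

*Step 1: common nodes are aligned.* Remove the closing edges of $C$ and $C'$. Cut each into at most 20 segments of at most $0.05n$ nodes. Some segment of $C$ and some segment of $C'$ share a set $J$ of at least $\beta n/400$ nodes.

For $a,b\in J$, the signed $\bar w$-weight from $a$ to $b$ along either segment is $\approx x_{s+1}(a)-x_{s+1}(b)$. By (4), the signed lengths are equal. So both segments visit $J$ in the same order and with the same spacing.

Two consecutive nodes of $J$ are therefore joined by segments $P$ of $C$ and $P'$ of $C'$ of equal length and with disjoint interiors. Call $(P,P')$ a *bubble* if this length is at least 2.

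*Step 2: there are $\Omega(n)$ bubbles.* By (R), all but $o(n)$ triples $a,v,b$ of consecutive nodes of $\Lambda$ form a segment of a member of $\mathcal F$. Suppose that such a triple has $a,b\in S$ and $v\notin S$. Then $(a,b)$ is an edge of $C$, and (P3) gives
$$\bar w(a,v)+\bar w(v,b)-\bar w(a,b)>0.$$
We have $r_{s+1}(a,b)=0$, and $r_{s+1}(v,b)\lesssim0$ by (7). If $a\in S'$, then also $r_{s+1}(a,v)\lesssim0$. The displayed quantity would then be $\approx0$, contrary to (4). Hence $a\in S\setminus S'$.

Divide $\Lambda$ into blocks of $k$ disjoint consecutive triples, where $k$ is a constant with $(7/8)^k\le\beta/2000$. By the Chernoff bound, after discarding a negligible set of times, the blocks in which no triple has the pattern (in, out, in) for $S$ cover at most $\beta n/1000$ nodes. So $\Omega(n)$ blocks contain both a node of $J$ and a node of $S\setminus S'$. Apart from the blocks of the first and last nodes of $J$, each such block contains an end of a bubble. This proves Step 2.

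*Step 3: $\Omega(n)$ bubbles have $P'$ increasing for $\Lambda$.* The intervals spanned by the bubbles have disjoint interiors, both in $\Lambda$ and in $\Lambda'$. So, for some constant $\ell$, there are $\Omega(n)$ bubbles spanning at most $\ell$ nodes in each order.

Consider all $\Lambda'$-increasing paths $Q$ whose ends $a,b$ satisfy $a<_\Lambda b$ and span at most $\ell$ nodes in each order. Associate with $Q$ the pattern which includes the nodes of $Q$ and excludes the other nodes of $[a,b]_\Lambda$. By (R), all but $o(n)$ of these patterns are realized.

Suppose that the pattern of $P'$ is realized by $\tilde C\in\mathcal F$. The nodes of $P'$ belong to $\tilde C$. The segment of $\tilde C$ from $a$ to $b$ uses only nodes of $P'$, which belong to $C'$. By (P3), this segment equals $P'$, which is therefore $\Lambda$-increasing. This proves Step 3.

*Step 4: counting.* In $C$, replace $P$ by $P'$ for any subset of these bubbles. We obtain $2^{\Omega(n)}$ distinct $\Lambda$-increasing circuits. All their edges have $r_{s+1}\approx0$, so their means locate $t$. But there are at most $2^n$ increasing circuits, and each mean locates $n^{O(1)}$ times. Our set of times is therefore negligible, a contradiction. □

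### C. Successive circuits that are almost disjoint

**PROPOSITION IV.4.** *The regular times at which $|S_s\cap S_{s+1}|<\beta n$ for all $s<d$ are negligible.*

*Proof.* By (3), such a time satisfies
$$|S_{s+1}\cap Z_s|\le2\beta n,\qquad|V\setminus(S_s\cup S_{s+1})|\le3\beta n.\tag{8}$$
So $S_{s+1}$ differs from the complement of $S_s$ in at most $4\beta n$ nodes. We shall find many optimal paths along which membership in $S_0$ almost alternates, and use them to describe $S_0$ with few bits.

We first record a consequence of (4).

**(I)** Let $v,v'\in S_d$, and let $W,W'$ be walks of the same length, at most $d$. If $x_d(v)-\bar w(W)\approx x_d(v')-\bar w(W')$, then $v=v'$.

Otherwise $W$, $W'$ and the shorter segment of $C_d$ between $v$ and $v'$ would form a test of $\bar w$-weight $\approx0$ and nonzero length.

*Step 1: following the policies backwards in time.* For $v\in S_d$, put $u_d=v$ and $u_s=\pi_s(u_{s+1})$ for $s=d-1,\dots,1$. Let $G_s$ be the set of $v$ such that $u_j\in S_j$ for all $j\ge s$. For $v\in G_{s+1}$, Lemma IV.2 gives
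$$x_d(v)\approx\bar w(u_d,\dots,u_s)+x_{s+1}(u_s).$$
By (I), the map $v\mapsto u_s$ is injective on $G_{s+1}$, and hence so is $v\mapsto u_{s+1}$.

If $v\in G_{s+1}\setminus G_s$, then either $u_{s+1}\in S_{s+1}\cap Z_s$, or $r_s(u_{s+1},u_s)>\theta$. In the second case, (7) gives $u_s\notin S_{s-1}\cup S_s$. So (8) yields $|G_{s+1}\setminus G_s|\le5\beta n$. The set $G=G_1\setminus Z_{d-1}$ thus has at least $n/3$ nodes, and
$$x_d(v)\approx\bar w(u_d,\dots,u_1)+x_1(u_1)\qquad(v\in G).\tag{9}$$

*Step 2: optimal walks.* Number all walks with $d-1$ edges, independently of $t$. For $v\in G$, let $W_v=(v_d,\dots,v_1)$ be the walk from $v_d=v$ which maximizes $w(W_v)+x_1(v_1)$, with the largest number in case of ties.

Sum (6) along $W_v$ and compare with (9). Each of the inequalities summed must be an approximate equality:
$$x_{s+1}(v_{s+1})\approx\bar w(v_{s+1},v_s)+x_s(v_s)\qquad(1\le s<d).\tag{10}$$
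By (I), each map $v\mapsto v_s$ is injective. So a node lies on at most $d$ of the walks.

Subtracting (6), at index $s-1$, from (10) gives $\delta_s(v_{s+1})\lesssim\delta_{s-1}(v_s)$. Since $v\notin Z_{d-1}$, (5) now implies
$$\delta_{s-1}(v_s)\gtrsim\theta,\quad\text{and hence}\quad v_s\notin S_{s-1}\qquad(1\le s\le d).\tag{11}$$

Suppose that $v_s=v_j$ with $s>j$. By (10), (5) and (11), the closed walk between these two occurrences has $\bar w$-weight $\approx x_s(v_s)-x_j(v_s)\gtrsim\theta$, which is positive. Then $W_v$ meets the set of $o(n)$ nodes given by Lemma III.2. So all but $o(n)$ of the walks are paths. Each meets at most $d^2$ of the walks, and we can select $m=\lfloor n/(4d^2)\rfloor$ disjoint paths among them.

*Step 3: describing $S_0$.* The selected paths are determined by their set of initial nodes and their set of final nodes. Indeed, consider all systems of walks with $d-1$ edges which join these two sets bijectively. The sum of $x_1$ over the final nodes is the same for all of them. Ours is therefore the unique system maximizing first the total weight, and then the sum of the numbers of the walks.

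The set $S_{s-1}$ differs in at most $4\beta dn$ nodes from $S_0$ if $s$ is odd, and from its complement if $s$ is even. By (11), the rule "$v_s\in S_0$ if and only if $s$ is even" has at most $4\beta d^2n$ exceptions among the $dm$ nodes of the selected paths.

We can thus describe $S_0$ by the two sets of ends, the exceptions, and one bit for each remaining node. The number of possible sets $S_0$ is at most
$$\binom nm^2\,2^{h(4\beta d^2)n}\,2^{n-dm}.$$
Our constants give $\binom nm^2\le(12d^2)^{2m}\le2^{dm/2}$, $dm/2=n/512-O(1)$ and $h(4\beta d^2)<1/1024$. So there are $2^{n-\Omega(n)}$ possibilities, and each occurs at only $n^{O(1)}$ times. □

*Proof of Theorem I.1.* If the theorem were false, the regular times would form a large set. By Proposition IV.4, a large subset of them would have $|S_s\cap S_{s+1}|\ge\beta n$ for some $s<d$. This contradicts Proposition IV.3. □

*Remark IV.5.* Unit delays are used in (P1), (P2), (4) and (5). The proof does not show that the base 2 in Proposition II.4 can be lowered for general polynomial matrices, and it does not identify the best $c$ in Theorem I.1.
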